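# Asymptotic expansions of all orders for penalized logistic discrimination among several normal or non-normal populations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the expected probabilities of misclassification (EPMC) of linear rules that minimize a smooth convex loss of logistic type plus a smooth, strongly convex penalty. The number of groups is fixed, and the dimension and group sizes are of the order of the total sample size $N$. Two kinds of population are treated, both with well-conditioned covariance matrices that may differ between groups. The first is normal with bounded means, under a ridge penalty. The second consists of independent blocks of variables with means of order $N^{-1/2}$, under moment and Cramér conditions. We prove that the EPMC have expansions of every order in $N^{-1/2}$, with a uniform error $O(N^{-K/2+\varepsilon})$ after $K$ terms. For normal or symmetric populations only integer powers of $N^{-1}$ occur. The result follows from an expansion theorem for nonlinear equations containing a random matrix.

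*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62E20, 60B20.

*Key words and phrases.* Asymptotic expansion, Error bounds, High-dimension, Location and scale mixture, Logistic discrimination, Non-normality.

## 1. Introduction

Suppose that a $p\times1$ vector $x$ is to be assigned to one of $k$ populations $\Pi_1,\dots,\Pi_k$ on the basis of samples of sizes $N_1,\dots,N_k$, with total $N$. A basic question is how accurately asymptotic formulas describe the expected probabilities of misclassification (EPMC) when $p$ is comparable with $N$.

For two normal populations with a common covariance matrix, Fujikoshi [5], [6] wrote the classical linear and quadratic discriminant functions as location and scale mixtures. He deduced that their high-dimensional approximations have errors $O(N^{-1})$. For expansions, see [5] and Matsumoto [12]. These results rest on the Wishart distribution, which is unavailable for non-normal data and for rules without a closed form, such as logistic discrimination.

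For such rules much is known about the limit. See Sur and Candès [16] and Mai et al. [11] for two groups, Loureiro et al. [10] and Asgari et al. [1] for several groups, and Dandi et al. [3] for non-normal data. Louart [9] proved a normal approximation for linear functionals of the estimator. Panahi [14] proposed finite-size corrections for training algorithms on normal data, conditionally on an unproved analytic continuation. We know of no published expansion of the EPMC of these rules beyond the limit.

Here we obtain expansions of all orders for smooth convex losses of logistic type with a strongly convex penalty, and for any fixed number of groups. We cover normal populations with unequal, non-commuting covariance matrices under a ridge penalty, and non-normal populations made of independent blocks. The precise conditions are in Section 2.1. In particular, the limit is accurate to $O(N^{-1+\varepsilon})$ for normal or symmetric populations, whereas skewness can produce an error of exact order $N^{-1/2}$. Unlike those of [6], our constants are not numerical. The coefficients are given by a recursion and not in closed form.

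The method compares a problem with a proportionally enlarged copy of itself. The difference is a negative power of $N$ times expectations of the same general kind, so the comparison can be iterated. The interpolation is modelled on Guerra and Toninelli [7], and its iteration on Parraud's expansions for Gaussian matrices [15]. We also use the cumulant formula of Khorunzhy et al. [8], leave-one-out arguments as in El Karoui [4], and the graph bounds of Mingo and Speicher [13]. Sums over graphs were used for iterative algorithms by Wang et al. [17].

Section 2 gives the assumptions and the graph bounds. Section 3 proves the expansion for a general nonlinear system. Section 4 combines it with a location and scale mixture to obtain the main result, Theorem 2.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the trace norm. The positive constants $C$ and $\gamma$ may change from line to line.

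**2.1. Discriminant functions.** Let $\mathcal H=\{u\in\mathbb R^k:\sum_l u_l=0\}$. We use the scores $\beta+B'x$, where $\beta$ and the rows of the $p\times k$ matrix $B$ lie in $\mathcal H$. The observation is assigned to a population with the largest score.

Divide the variables into blocks of a fixed size $d$, and let $B_b$ consist of the rows of $B$ in block $b$. If $x_i$ comes from $\Pi_{j(i)}$, then $(\beta,B)$ is the minimizer of

$$\sum_{i=1}^N\ell_{j(i)}(\beta+B'x_i)+\frac{N\lambda_0}{2}\|\beta\|^2+\sum_b\rho(\sqrt N B_b),\qquad\lambda_0>0. \tag{1}$$

Let $e(l|j)$ be the probability that a new observation from $\Pi_j$ is assigned to $\Pi_l$. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance matrix of $\Pi_j$. We assume the following.

**(A1)** Each $\ell_j$ is convex, is unchanged when a constant is added to all scores, and satisfies $\partial\ell_j/\partial u_l>0$ for $l\ne j$. The penalty $\rho$ is strongly convex. These functions are $C^\infty$, with bounded derivatives of each order $\ge2$.

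**(A2)** $N_j\ge N/C_0$, $N/C_0\le p\le C_0N$, and the eigenvalues of each $\Sigma_j$ lie in $[1/C_0,C_0]$.

The multinomial logistic loss $\ell_j(u)=\log\sum_l e^{u_l}-u_j$ satisfies (A1). We also assume one of two conditions.

**(G)** $\Pi_j=N_p(\mu_j,\Sigma_j)$, $\|\mu_j\|\le C_0$, and $\rho(w)=\lambda\|w\|_2^2/2$ with $\lambda>0$.

**(IB)** Under $\Pi_j$ the blocks are independent, and block $b$ equals $N^{-1/2}m_{jb}+\xi_{jb}$, where

$$\|m_{jb}\|\le C_0,\qquad E\xi_{jb}=0,\qquad E\|\xi_{jb}\|^h\le C_h\quad(h=1,2,\dots),$$

$$|E\exp(\mathrm i\,t'\xi_{jb})|\le1-C_0^{-1}\min(1,\|t\|^2). \tag{2}$$

We call the populations together with the sample sizes a *design* $\mathcal D$. For a positive integer $M$, the *replicated design* $M\mathcal D$ has sample sizes $MN_j$ and dimension $Mp$. Its $j$th population is the concatenation of $M$ independent copies of $M^{-1/2}\mu_j+(x-\mu_j)$, where $x\sim\Pi_j$. Replication preserves the ratios $p/N_j$, the Mahalanobis distances, the spectral distributions, and the assumptions with their constants.

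A quantity $e(\mathcal D)$ has an *expansion of order $K$* if there are coefficients with $c_r(M\mathcal D)=c_r(\mathcal D)$ for all $M$ such that, for every $\varepsilon>0$,

$$|c_r(\mathcal D)|\le CN^\varepsilon,\qquad\Big|e(\mathcal D)-\sum_{r=0}^{K-1}c_r(\mathcal D)N^{-r/2}\Big|\le CN^{-K/2+\varepsilon}. \tag{3}$$

Here $C$ may depend on $K,\varepsilon,k,d,\lambda_0,\ell_j,\rho$ and the constants in the assumptions, but not otherwise on $\mathcal D$. Letting $M\to\infty$ shows that the coefficients are unique and that $c_0=\lim e(M\mathcal D)$. Sums and products of quantities with expansions of order $K$ again have such expansions.

**2.2. Bounds for sums over graphs.** Graphs may have loops and multiple edges. A *bridge* is an edge whose removal disconnects its component. The first inequality below and its proof are essentially from [13].

**LEMMA 1.** *Let each edge $e=(v,v')$ of a connected graph without bridges carry a square matrix $T_e$, all of the same size. Put $S=\sum_{(a_v)}\prod_eT_e(a_v,a_{v'})$. Then, for any edge $e_1$ and any other edge $e_2$,*

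$$|S|\le\|T_{e_1}\|_1\prod_{e\ne e_1}\|T_e\|,\qquad|S|\le\|T_{e_1}\|_2\|T_{e_2}\|_2\prod_{e\ne e_1,e_2}\|T_e\|. \tag{4}$$

**PROOF.** For the first inequality we may take $T_{e_1}=yz'$ with unit vectors $y,z$. Regard $y$ as an input at one end of $e_1$ and $z$ as an output at the other.

The graph can be built from a cycle through $e_1$ by successively attaching paths whose ends, possibly equal, are already present. Order the vertices of the cycle from input to output. When a path is attached, insert its inner vertices in order between its ends. If the ends coincide, first split that vertex into two consecutive vertices joined by an identity matrix, the first keeping the incoming edges and the second the outgoing ones.

In the final order, every vertex has $s\ge1$ incoming and $s'\ge1$ outgoing edges, counting the input and output. It acts as the operator $\sum_a\mathbf e_a^{\otimes s'}(\mathbf e_a^{\otimes s})'$, which has norm one. Now $S=z'Ty$, where $T$ is a product of these operators and of the other $T_e$ or their transposes, tensored with identities. This proves the first inequality.

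For the second, normalize the other matrices to have norm one, and take singular value decompositions of $T_{e_1}$ and $T_{e_2}$. Let $S_{st}$ be the sum with these matrices replaced by their $s$th and $t$th normalized rank-one terms. Choosing signs and using the first inequality gives $\sum_s|S_{st}|\le1$ and $\sum_t|S_{st}|\le1$. Hence $\|(S_{st})\|\le1$, which is the assertion. ∎

## 3. Asymptotic expansions for a general nonlinear system

**3.1. Systems and graph statistics.** A *system* $\mathcal S$ has a size parameter $n\ge1$, at most $Cn$ *rows* $i$, and at most $Cn$ *columns* $b$. Rows and columns are called *sites*. Each site $a$ carries a map $F_a:\mathbb R^q\to\mathbb R^q$. Let $X$ be a random matrix with $q\times q$ blocks

$$X_{ib}=n^{-1}m_{ib}+n^{-1/2}\xi_{ib},\qquad E\xi_{ib}=0,$$

where $m_{ib}$ is non-random. We consider the equation

$$u=AF(u),\qquad A=\begin{pmatrix}0&X\\-X'&0\end{pmatrix},\qquad F(u)_a=F_a(u_a), \tag{5}$$

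under the following conditions.

**(S1)** $F_a(0)$ and the derivatives of $F_a$ of each positive order are bounded. Either all the Jacobians are symmetric and positive semidefinite, or they are all strictly lower triangular and the blocks $X_{ib}$ are diagonal.

**(S2)** The system is of one of two types.

- *Type IB.* All the $\xi_{ib}$ are independent with bounded moments of each order, and the $m_{ib}$ are bounded.
- *Type G.* The rows $(\xi_{ib})_b$ are independent normal vectors whose covariance matrices have bounded norm. Moreover $\sum_b\|m_{ib}\|^2\le Cn$, and $F_b$ is linear for every column $b$.

**(S3)** The rows fall into a bounded number of classes, and the law of a row of $X$ depends only on its class.

Let $D$ be block diagonal, with bounded blocks of the form allowed for the Jacobians in (S1). Then

$$\|(I\pm AD)^{-1}\|\le C(1+\|A\|)^q, \tag{6}$$

and the same holds for $D'$. In the triangular case this follows from $(AD)^q=0$. In the semidefinite case it follows from

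$$(I-AD)^{-1}=I+AD^{1/2}(I-D^{1/2}AD^{1/2})^{-1}D^{1/2},$$

because $D^{1/2}AD^{1/2}$ is skew-symmetric. By Hadamard's inverse function theorem, (5) has a unique solution, which is smooth in $A$. From now on $D$ is the Jacobian of $F$ at the solution, and $R=(I-AD)^{-1}$.

Let $\Gamma$ be a graph with $\nu$ components, each vertex being designated a row or a column vertex. A *graph statistic* is

$$f=n^{-\nu}\sum_{(a_v)}\prod_vw_v(a_v)\prod_{e=(v,v')}T_e(a_v,a_{v'}), \tag{7}$$

where $a_v$ runs over the rows or the columns accordingly. Each $T_e$ is obtained from $A$ or $R$ by taking one fixed entry of every block. The weights are $w_v(a)=\varphi_{v,a}(u_a)$, where $\varphi_{v,a}$ and each of its derivatives have polynomial growth, uniformly in $a$.

For type G we make three modifications.

- An edge between column vertices may also carry a non-random matrix of bounded norm.
- The weight at a column vertex is a bounded non-random factor times a product of *legs*. A leg is a coordinate of $u_b$, or the $b$th entry of a non-random vector of norm $O(\sqrt n)$.
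- Each column vertex has exactly two legs and edge ends in total.

A *statistic* is a linear combination of graph statistics. Products of statistics are statistics. Constants below depend only on $q$, the graphs, the number of classes, and bounds for the coefficients and for the quantities just described.

Differentiation in a direction $\dot A$ gives

$$\dot u=R\dot AF(u),\qquad\dot R=R\dot ADR+RA\dot DR,\qquad\dot D_a=F_a''(u_a)\dot u_a. \tag{8}$$

Thus a weight or an edge is replaced by a connected piece containing exactly one edge that carries $\dot A$. We call this edge *marked*. An $r$th derivative of (7) is therefore a linear combination of sums (7) with $\nu$ components and $r$ marked edges. For type G, $\dot D$ vanishes on the columns, so the rule for column vertices is preserved.

**3.2. Bounds for graph statistics.** Write $Z\prec z$ if $(E|Z|^h)^{1/h}\le C_{h,\varepsilon}n^\varepsilon z$ for all $h$ and $\varepsilon>0$, uniformly in any site indices. This relation is stable under products and under maxima over the sites.

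**LEMMA 2.** *Under (S1) and (S2), every statistic satisfies $f\prec1$ and $f-Ef\prec n^{-1/2}$.*

**PROOF.** We have $\|A\|\prec1$. For type IB this follows from the usual moment bound $E\operatorname{tr}(\xi\xi'/n)^h\le C_hn$. For type G it is the standard bound for independent normal rows.

Let $\mathcal A$ be the set of all sites for type IB, and the set of rows for type G. For $a\in\mathcal A$, let $A^\circ$ be $A$ with the block row and column of $a$ set to zero. A circle denotes evaluation at $A^\circ$. The block column $\zeta$ of $a$ is independent of $A^\circ$, and

$$(A-A^\circ)y=\zeta y_a-\mathbf e_a\otimes\zeta'y.$$

By Rosenthal's inequality, or by normality,

$$\|\zeta'y\|\prec n^{-1/2}z\quad\text{if $y$ depends only on $A^\circ$ and }\|y\|\prec z. \tag{9}$$

Call a vector $x=x(A)$ indexed by the sites *regular* if

$$\|x\|\prec\sqrt n,\qquad\|x_a\|\prec1,\qquad\|x-x^\circ\|\prec1\qquad(a\in\mathcal A).$$

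*Step 1: $u$ is regular.* For suitable averages $\bar D_1,\bar D_2$ of Jacobians,

$$u=A\bar D_1u+AF(0),\qquad u-u^\circ=A\bar D_2(u-u^\circ)+(A-A^\circ)F(u^\circ).$$

By (6), both $\|u\|$ and $\|u^\circ\|$ are $\prec\sqrt n$. Since $u_a^\circ=0$, (6) and (9) give $\|u-u^\circ\|\prec1$, and hence $\|u_a\|\prec1$.

It follows that the weights supported on $\mathcal A$ are regular. The matrix $\Delta=D-D^\circ$ is supported on $\mathcal A$, and

$$\|\Delta\|_2\prec1,\qquad\|A-A^\circ\|_2\prec1,\qquad\|R-R^\circ\|_2\prec1.$$

*Step 2: the edge matrices and their transposes preserve regularity.* Let $x$ be regular. For $Ax$, use (9) with

$$(Ax)_a=-\zeta'x^\circ-\zeta'(x-x^\circ),\qquad Ax-A^\circ x^\circ=A(x-x^\circ)+(A-A^\circ)x^\circ.$$

For $Dx$, use $Dx-D^\circ x^\circ=\Delta x+D^\circ(x-x^\circ)$, and similarly for $D'x$. The non-random matrices of type G act only on the columns, so they too preserve regularity.

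Now let $y=Rx$, so that $y=x+ADy$ and $\|y\|\prec\sqrt n$. Let $\hat x,\hat y$ be $x,y$ with the $a$th block set to zero. Then

$$\hat y=R^\circ(\hat x+A^\circ\Delta\hat y+\zeta D_ay_a),\qquad y_a=x_a-\zeta'D\hat y.$$

Substitution gives

$$(I+\zeta'D^\circ R^\circ\zeta D_a)y_a=x_a-\zeta'D^\circ R^\circ\hat x-\zeta'(I+D^\circ R^\circ A^\circ)\Delta\hat y. \tag{10}$$

The matrix on the left is the Schur complement at $a$ of $I-A\tilde D$, where $\tilde D$ is $D^\circ$ with its $a$th block replaced by $D_a$. By (6), its inverse has norm $\prec1$.

The second term on the right of (10) is $\prec1$, by (9) and $\|x-x^\circ\|\prec1$. In the last term, each block of $\zeta'(I+D^\circ R^\circ A^\circ)$ is $\prec n^{-1/2}$ by (9), while

$$\sum_{a'}\|\Delta_{a'}\hat y_{a'}\|\le\|\Delta\|_2\|y\|\prec\sqrt n.$$

Thus $\|y_a\|\prec1$ for all $a\in\mathcal A$. Next,

$$(I-AD^\circ)(y-y^\circ)=x-x^\circ+A\Delta y+(A-A^\circ)D^\circ y^\circ.$$

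Since $y_a^\circ=x_a^\circ$, each term on the right has norm $\prec1$. Hence $Rx$ is regular. The same argument applies with $(-A,D')$ in place of $(A,D)$. It therefore covers $R'=I-D'(I+AD')^{-1}A$.

*Step 3: rooted sums are regular.* For a connected graph with a root, let $x_a$ be the unnormalized sum in (7) with the root fixed at $a$. For type G, the root is either a row vertex, or a column vertex with just one leg or edge end. We use induction on the number of edges.

For a column root of type G, up to bounded non-random factors, $x$ is a leg or an edge matrix applied to a smaller rooted sum. So it is regular.

Otherwise let $\Gamma_0$ be the largest connected subgraph without bridges that contains the root. Each bridge leaving $\Gamma_0$ contributes a vertex factor, which is regular by induction and Step 2. For type G, a column vertex of $\Gamma_0$ has two edge ends in $\Gamma_0$, so it has no legs or bridges attached.

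Regard the vertex factors as loops carrying diagonal matrices. Every matrix $T$ on $\Gamma_0$ then satisfies $\|T\|\prec1$ and $\|T-T^\circ\|_2\prec1$. Adding the loop $\mathbf e_a\mathbf e_a'$ at the root, we obtain $x_a\prec1$ from the first inequality in (4). To bound $x-x^\circ$, add instead the loop $\operatorname{diag}(z)$ for an arbitrary unit vector $z$, and change the matrices one at a time. The second inequality in (4) gives $\|x-x^\circ\|\prec1$.

*Step 4.* It suffices to prove the lemma for connected graphs. If some vertex ranges over sites in $\mathcal A$, root the graph there. Then $f=n^{-1}\sum_ax_a\prec1$. Otherwise we are in type G with column vertices only. The graph is then a cycle or a path with a leg at each end, and $f\prec1$ follows from the operator norm bounds.

For a row $a$, write $f-f^\circ$ as the integral over $0\le t\le1$ of the derivative of $f$ along $A^\circ+t(A-A^\circ)$. The marked edge is an edge of $A$ whose row end is fixed at $a$. Hence the derivative is $n^{-1}$ times a combination of rooted sums evaluated at $a$. These sums belong to the direct sum of the systems with matrices $X^\circ+t(X-X^\circ)$ and $X$, which satisfies (S1) and (S2) with $2q$ in place of $q$. Step 3 gives $f-f^\circ\prec n^{-1}$.

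Since $f^\circ$ does not involve row $a$, the martingale differences of $f$ over the rows are $\prec n^{-1}$. Burkholder's inequality completes the proof. ∎

**3.3. Interpolation and expansion.** The replicated system $M\mathcal S$ has size parameter $Mn$ and $M$ copies of each site. The $F_a$ and $m_{ib}$ are copied. The noise in each row consists of $M$ independent copies of the original row $(\xi_{ib})_b$. A statistic is carried to $M\mathcal S$ by copying its weights and replacing each non-random edge matrix $T$ by $I_M\otimes T$. Expansions are defined by (3), with $n$ in place of $N$.

Let $\mathcal S_0,\mathcal S_1$ be independent systems of the same type that differ only in $m$ and $\xi$. Define $\mathcal S_t$, with expectation $E_t$, by

$$m^t=(1-t)m^0+tm^1,\qquad\xi^t=\sqrt{1-t}\,\xi^0+\sqrt t\,\xi^1.$$

Let $\partial_{ib}$ be the gradient in $X_{ib}$, and let $\Omega^t_{ibb'}$ be the covariance of $\xi^t_{ib}$ and $\xi^t_{ib'}$. The $r$th cumulant tensor of $\xi^t_{ib}$ is

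$$\kappa^t_{r,ib}=(1-t)^{r/2}\kappa^0_{r,ib}+t^{r/2}\kappa^1_{r,ib}.$$

For a graph statistic $f$, put

$$\begin{aligned}
\mathcal L_1f&=\frac1n\sum_{i,b}\langle m^1_{ib}-m^0_{ib},\partial_{ib}f\rangle,\\
\mathcal L_2f&=\frac1{2n}\sum_{i,b,b'}\langle\Omega^1_{ibb'}-\Omega^0_{ibb'},\partial_{ib}\partial_{ib'}f\rangle,\\
\mathcal L_rf&=\frac{n^{-r/2}}{r!}\sum_{i,b}\Big\langle\frac{d}{dt}\kappa^t_{r,ib},\partial^r_{ib}f\Big\rangle\qquad(r\ge3).
\end{aligned}$$

These are again sums over graphs. By (S3), each coefficient is a finite sum of class indicators of $i$ times functions of the column indices. In each graph produced by (8), the row ends of the marked edges are merged into a vertex $i$, and the marked edges are deleted. For type IB, the column ends are merged into a vertex $b$ with a bounded weight. For type G, the column end receives a leg if $r=1$, the two column ends are joined by a non-random edge if $r=2$, and $\mathcal L_r=0$ if $r\ge3$.

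This operation raises the number of components by at most one. It raises it only if all the marks lie in one component, and that component separates into a part containing $i$ and a part containing $b$. We then say that the term *splits*. Let $f^*$ be the sum of the splitting terms of $\mathcal L_1f+\mathcal L_2f$.

**LEMMA 3.** *Under (S1)–(S3), for every $K$ there are finitely many statistics $g_{s,t}$ such that, uniformly in $0<t<1$,*

$$\frac d{dt}E_tf=E_tf^*+\sum_{s\ge1}n^{-s/2}E_tg_{s,t}+O(n^{-K}). \tag{11}$$

*Their construction commutes with replication. If the noise is symmetric, only even $s$ occur.*

**PROOF.** We first show that

$$\frac d{dt}E_tf=\sum_{r\le r_0}E_t\mathcal L_rf+O(n^{-K})$$

for large $r_0$. For type G this is Gaussian integration by parts, without remainder. For type IB, apply to each $\xi^0_{ib}$ and $\xi^1_{ib}$ the cumulant formula

$$E\langle\xi,G(\xi)\rangle=\sum_{r=2}^{r_0}\frac{\langle\kappa_r,E\nabla^{r-1}G(\xi)\rangle}{(r-1)!}+\mathrm{Rem}.$$

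It is exact for polynomials of degree less than $r_0$. Taylor's formula therefore gives

$$|\mathrm{Rem}|\le C\sup_{0\le\theta\le1}E\big[(1+\|\xi\|)^{r_0+1}\|\nabla^{r_0}G(\theta\xi)\|\big].$$

Fixing $i$ and $b$ amounts to inserting indicator weights. Since at most one component is gained, Lemma 2 gives $\partial_{ib}^rf\prec n$ for every $r$. This also holds when one noise block is multiplied by $\theta$, because Lemma 2 does not use (S3). The total remainder is $O(n^{3-(r_0+1)/2+\varepsilon})$, as required.

By the normalization in (7), a splitting term of $\mathcal L_rf$ is a statistic if $r\le2$, and is $n^{1-r/2}$ times a statistic if $r\ge3$. Every other term has an additional positive integer power of $n^{-1}$. This proves (11).

The new weights and edges for $M\mathcal S_t$ are the replications of those for $\mathcal S_t$. Under symmetry the odd cumulants vanish. ∎

**THEOREM 1.** *Under (S1)–(S3), the expectation of every statistic has an expansion of every order. Further:*

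*(i) If the system is of type G, or all the $\xi_{ib}$ are symmetric, then $c_r=0$ for odd $r$.*

*(ii) Suppose that the system is of type IB and that its sites are of a bounded number of kinds, which determine $F_a$, the weights, $m_{ib}$ and the law of $\xi_{ib}$. Then (3) holds with $\varepsilon=0$.*

**PROOF.** We use induction on the order, for all systems and statistics simultaneously. Order $0$ is Lemma 2. Assume order $K$.

Call a quantity *small* if it has an expansion of order $K+1$ with $c_0=0$. By the induction hypothesis and Lemma 3, applied with a sufficiently small remainder,

$$E_1f-E_0f-\int_0^1E_tf^*\,dt\quad\text{is small}, \tag{12}$$

provided that the interpolation commutes with replication. The coefficients can be integrated in $t$, because they satisfy (3) uniformly and are iterated limits of continuous functions.

*Covariances.* Let $g,h$ be graph statistics. Form the direct sum of two copies of $\mathcal S$, with $2q$ in place of $q$. Evaluate $g$ on the first copy and $h$ on the second. Let the two noises be independent in $\mathcal S_0$ and identical in $\mathcal S_1$. Then

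$$E_1(gh)-E_0(gh)=\operatorname{Cov}(g,h).$$

Here $\mathcal L_1=0$. Only the covariances between the copies change, so every term of $\mathcal L_2(gh)$ has one mark in $g$ and one in $h$. No such term splits. By (12), $\operatorname{Cov}(g,h)$ is small.

*Connected graphs.* Let $f$ be connected, write $e(\mathcal S)=Ef$, and fix an integer $L$. Take $\mathcal S_1=L\mathcal S$. Define $\mathcal S_0$ on the same sites, with mean term $L\delta_{\alpha\alpha'}m_{ib}$ and noise $\sqrt L\,\delta_{\alpha\alpha'}\xi_{ib}$ between row copy $\alpha$ and column copy $\alpha'$. Thus $\mathcal S_0$ consists of $L$ independent copies of $\mathcal S$. Since the graph is connected, $f$ is then the average of its values on these copies. Hence

$$E_0f=e(\mathcal S),\qquad E_1f=e(L\mathcal S).$$

The differences of the means and of the covariances both carry the factor $1-L\delta_{\alpha\alpha'}$. So $f^*$ is a linear combination of expressions

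$$\sum_{\alpha,\alpha'}(1-L\delta_{\alpha\alpha'})\,g_\alpha h_{\alpha'}. \tag{13}$$

Here $g_\alpha$ is the component containing $i$, with $i$ restricted to copy $\alpha$, and $h_{\alpha'}$ is the component containing $b$, with $b$ restricted to copy $\alpha'$.

The law of $\mathcal S_t$ is invariant under simultaneous permutations of the row and column copies. Thus $E_tg_\alpha$ and $E_th_{\alpha'}$ do not depend on $\alpha$ or $\alpha'$. The coefficients in (13) sum to zero, so its expectation equals

$$\sum_{\alpha,\alpha'}(1-L\delta_{\alpha\alpha'})\operatorname{Cov}_t(g_\alpha,h_{\alpha'}),$$

which is small. By (12), with constants depending on $L$,

$$e(L\mathcal S)-e(\mathcal S)=\sum_{r=1}^Kd_{r,L}\,n^{-r/2}+O(n^{-(K+1)/2+\varepsilon}), \tag{14}$$

where the $d_{r,L}$ are $O(n^\varepsilon)$ and invariant under replication.

Apply (14) with $L=2$ to $2^s\mathcal S$, and sum over $s\ge0$. The limit $c_0(\mathcal S)=\lim_se(2^s\mathcal S)$ exists, and

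$$e(\mathcal S)=c_0(\mathcal S)-\sum_{r=1}^K\frac{d_{r,2}}{1-2^{-r/2}}\,n^{-r/2}+O(n^{-(K+1)/2+\varepsilon}).$$

Lemma 2 now gives $c_0=O(n^\varepsilon)$. Applying (14) with $L=M$ to $2^s\mathcal S$ and letting $s\to\infty$ gives $c_0(M\mathcal S)=c_0(\mathcal S)$. So $Ef$ has an expansion of order $K+1$.

*General graphs.* Use $E(gh)=Eg\,Eh+\operatorname{Cov}(g,h)$ and induction on the number of components. This completes the induction on $K$. Both interpolations preserve symmetry, so the same induction proves (i).

For (ii), we first show that $e(\mathcal S)=O(1)$ for connected $f$. By Step 3 of Lemma 2, $f-f^\circ\prec n^{-1/2}$ for every site $a$. Also, $f^\circ$ differs from the statistic with $a$ deleted only by the term in which all vertices equal $a$, and this term is $O(n^{-1})$.

Delete a bounded number of sites so that each kind has an even number. What remains is $2\mathcal S'$, where $\mathcal S'$ has size parameter $n/2$. By (14),

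$$|e(\mathcal S)-e(\mathcal S')|\le Cn^{-1/3}.$$

Repeating until the size parameter is less than $2$ gives $e(\mathcal S)=O(1)$, and hence $c_0=O(1)$.

All the other coefficients were built from such leading coefficients by sums, products and integrals in $t$. The systems involved again have a bounded number of kinds. So every $c_r$ is bounded, and using order $K+1$ removes $\varepsilon$ from the remainder of order $K$. ∎

The triangular case of (S1) needs no convexity. It describes a fixed number of iterations, such as gradient steps, in which each coordinate of $F(u)$ depends only on earlier coordinates of $u$. Below we use the semidefinite case.

## 4. Approximations for EPMC and error bounds

We first write (1) as a system with $n=N$. The rows are the observations and the columns are the blocks. Put $W_b=\sqrt NB_b$, and let $X_{ib}$ be the linear map $W_b\mapsto N^{-1/2}W_b'x_{ib}$. For the intercept, add $N$ columns with $X_{ib}=N^{-1}I$ and penalty $\lambda_0\|W_b\|^2/2$. At the minimum, each of these $W_b$ equals $\beta$.

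After choosing orthonormal coordinates and padding with zeros, the stationarity equations are (5), with

$$F_i=\nabla\ell_{j(i)},\qquad F_b=(\nabla\rho)^{-1},$$

and $F_b(u)=u/\lambda_0$ on the added columns. Here $u_i$ is the score vector of $x_i$, and $W_b=F_b(u_b)$. Conditions (S1)–(S3) hold, and replication of the design is replication of the system.

Let $x$ come from $\Pi_j$. Given the training data, its score vector has mean and covariance matrix

$$U=\beta+B'\mu_j,\qquad V=B'\Sigma_jB.$$

The entries of $U$ and $V$ are statistics. Let $\Phi_l(U,V)$ be the probability that the $l$th coordinate of a $N(U,V)$ vector on $\mathcal H$ is the largest. Under (G) the score vector is the location and scale mixture $U+V^{1/2}Z$, with $Z$ standard normal on $\mathcal H$. So the conditional probability of assignment to $\Pi_l$ is $\Phi_l(U,V)$ when $V$ is nonsingular on $\mathcal H$.

Let $U^0,V^0$ be the leading coefficients of $EU,EV$ given by Theorem 1.

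**LEMMA 4.** *Assume (A1), (A2), and either (G) or (IB). Then $U^0,V^0$ are unchanged if the populations are replaced by normal ones with the same means and covariance matrices. Moreover, $V^0\ge\gamma I$ on $\mathcal H$, uniformly in the design.*

**PROOF.** In the interpolation to the normal populations, $\mathcal L_1=\mathcal L_2=0$. Lemmas 2 and 3 give the first assertion. We may therefore assume normality. By (A2) and replication, it suffices to show that $E\|B\theta\|^2\ge\gamma$ for large $N$ and all unit vectors $\theta\in\mathcal H$.

Under normality $\|A\|$ has bounded moments, and by (6) so do $\|u\|/\sqrt N$ and $\|B\|$. Exchangeability within groups gives $E\|u_i\|^2\le C$. Put

$$v_j=N^{-1}\sum_{i:\,j(i)=j}\nabla\ell_j(u_i)\in\mathcal H.$$

By (A1), $Ev_{jl}\ge\gamma$ for $l\ne j$. If $\theta_j$ is the smallest coordinate of $\theta$, then

$$\theta'Ev_j=\sum_l(\theta_l-\theta_j)Ev_{jl}\ge\gamma.$$

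As this holds for every unit $\theta\in\mathcal H$, we can write $\theta=\sum_j\tau_jEv_j$ with bounded $\tau_j$.

Let $J_j$ be the $p\times p$ derivative of $B\theta$ under a common shift $\delta$ of the observations in group $j$. Bessel's inequality for the standardized group means, followed by Gaussian integration by parts, gives

$$E\|B\theta\|^2\ge\sum_jN_j^{-1}\|(EJ_j)\Sigma_j^{1/2}\|_2^2\ge\frac\gamma N\Big\|\sum_j\tau_jEJ_j\Big\|_2^2. \tag{15}$$

Divide (1) by $N$, and let $P$ be the $B$-block of its inverse Hessian at the minimum. Then

$$\gamma(1+\|A\|^2)^{-1}I\le P\le CI.$$

Differentiating the stationarity equations gives

$$J_j=-(I_p\otimes\theta)'P(I_p\otimes v_j)+Z_j.$$

The map $Z_j$ comes from the change $B'\delta$ in the scores. It has rank at most $k$ and norm $\prec1$. Lemma 2 gives $\|v_j-Ev_j\|\prec N^{-1/2}$. Consequently,

$$\Big\|\sum_j\tau_jEJ_j\Big\|_2\ge\big\|E(I_p\otimes\theta)'P(I_p\otimes\theta)\big\|_2-CN^\varepsilon\ge\gamma\sqrt p-CN^\varepsilon.$$

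Since $p\ge N/C_0$, (15) proves the lemma. ∎

**THEOREM 2.** *Assume (A1), (A2), and either (G) or (IB). For each $j$ and $l$ there are coefficients $c_r=O(N^\varepsilon)$, invariant under replication, such that for every $K\ge1$ and $\varepsilon>0$,*

$$\Big|e(l|j)-\Phi_l(U^0,V^0)-\sum_{r=1}^{K-1}c_rN^{-r/2}\Big|\le CN^{-K/2+\varepsilon}, \tag{16}$$

*uniformly in the design. The leading term depends on the populations only through their means and covariance matrices. Further:*

*(i) Under (G), and under (IB) with symmetric $\xi_{jb}$, we have $c_r=0$ for odd $r$.*

*(ii) Under (IB), suppose that the blocks are of a bounded number of kinds, which determine $m_{jb}$ and the law of $\xi_{jb}$ for every $j$. Then the coefficients are bounded, and (16) holds with $\varepsilon=0$.*

**PROOF.** Under (G), put $Y=(U,V)$. Under (IB), the score vector is $U+N^{-1/2}\sum_bW_b'\xi_{jb}$. Its $r$th conditional cumulant is $N^{1-r/2}Y_r$, where the entries of $Y_r$ are statistics with one vertex. In this case put $Y=(U,V,Y_3,\dots,Y_{K+1})$.

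Let $Y^0$ be the leading coefficient of $EY$. By Lemma 2 and Theorem 1, $\|Y-Y^0\|\prec N^{-1/2}$.

Fix a small $\eta>0$, and take $\gamma$ from Lemma 4. Let $\mathcal E$ be the event that $\|Y-Y^0\|\le\gamma/2$ and, under (IB), that $\max_b\|W_b\|\le N^\eta$. Since $u$ is regular, $\Pr(\mathcal E^c)=O(N^{-K})$. We claim that on $\mathcal E$ the conditional probability of assignment to $\Pi_l$ is

$$\sum_{r=0}^{K-1}N^{-r/2}\Psi_r(Y)+O(N^{-K/2+C_K\eta}). \tag{17}$$

Here $\Psi_0=\Phi_l$, and the $\Psi_r$ are the Edgeworth terms. They are polynomials in $Y_3,Y_4,\dots$ whose coefficients are derivatives of $\Phi_l$ in $U$. Under (G), (17) is exact with $\Psi_0$ alone.

Under (IB) we follow the classical Fourier argument (see [2]). Let $\psi$ be the conditional characteristic function of the centred score. On $\mathcal E$, the lower bound on $V$ shows that, for every unit $\theta\in\mathcal H$, at least $\gamma N^{1-2\eta}$ blocks satisfy $\|W_b\theta\|\ge\gamma$. By (2), for $\|t\|\ge N^{2\eta}$,

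$$|\psi(t)|\le\exp\{-\gamma N^{1-2\eta}\min(1,\|t\|^2/N)\}\le\exp(-\gamma N^{2\eta}).$$

For $\|t\|\le N^{2\eta}$, Taylor expansion of $\log\psi$ shows that $\psi$ differs from the Fourier transform of the Edgeworth density by $O(N^{-K/2+C_K\eta})$.

Convolve both measures with $N(0,N^{-4K}I)$. By Fourier inversion, their densities differ uniformly by $O(N^{-K/2+C_K\eta})$. Both have mass $O(N^{-K})$ outside the ball of radius $N^{2\eta}$; for the score this follows from Rosenthal's inequality. Their total variation distance is therefore $O(N^{-K/2+C_K\eta})$.

The smoothing is removed by moving the faces of the assignment region inward and outward by $N^{-K}$. This changes the Edgeworth integral by $O(N^{-K+C_K\eta})$, and it also accounts for ties. Thus (17) holds.

All derivatives of $\Phi_l$ are bounded when $V$ is bounded below. So we may replace each $\Psi_r$ in (17) by its Taylor polynomial of degree $K-1$ at $Y^0$, with an error $\prec N^{-K/2}$ on $\mathcal E$. The coefficients of these polynomials are $O(N^\varepsilon)$ and invariant under replication. The polynomials are $\prec1$, so $\mathcal E^c$ contributes negligibly to their expectations.

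Every monomial in $Y$ is a statistic, and Theorem 1 applies to it. Since $\eta$ is arbitrarily small, we obtain (16). The leading term is $\Phi_l(U^0,V^0)$, because all the other terms are $O(N^{-1/2+\varepsilon})$. Lemma 4 gives the assertion about it.

Under symmetry, $\Psi_r=0$ for odd $r$, so (i) follows from Theorem 1(i). In case (ii), Theorem 1(ii) bounds all the coefficients, and we apply (16) with $K+1$ in place of $K$. ∎

**COROLLARY 1.** *In case (i) of Theorem 2, uniformly in the design,*

$$e(l|j)=\Phi_l(U^0,V^0)+O(N^{-1+\varepsilon}).$$

*Along the replications $M\mathcal D$ of a fixed design the error is $O(M^{-1})$, and $e(l|j)$ has a complete asymptotic series in $M^{-1}$.*

The half-integer powers in (16) cannot be dropped in general. Take $k=2$, $d=1$, $N_1=N_2$ and $p=N$, with a ridge penalty and $\ell_1(u)=-\ell_2(u)=u_2-u_1$. The rule uses the sign of $(\bar x_1-\bar x_2)'x$. Let the variables be independent copies of $\pm(N^{-1/2}+\xi)$ under $\Pi_1$ and $\Pi_2$ respectively, where $\xi+1$ is standard exponential.

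After rescaling, $W_b=1+Z_b$, where the $Z_b$ are independent standardized sums. Thus $EU=1$ and $EV=2$ exactly, and $Y_3^0=8$. With $\Phi$ and $\phi$ the standard normal distribution function and density, (17) and Theorem 2(ii) give

$$e(2|1)=\Phi(-2^{-1/2})+\frac{\phi(2^{-1/2})}{3\sqrt{2N}}+O(N^{-1}).$$

## References

[1] Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

[2] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley, New York.

[3] Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B. and Zdeborová, L. (2023). Universality laws for Gaussian mixtures in generalized linear models. *Adv. Neural Inf. Process. Syst.*, **36**.

[4] El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, **170**, 95–175.

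[5] Fujikoshi, Y. (2000). Error bounds for asymptotic approximations of the linear discriminant function when the sample size and dimensionality are large. *J. Multivariate Anal.*, **73**, 1–17.

[6] Fujikoshi, Y. (2020). Computable error bounds for asymptotic approximations of the quadratic discriminant function. *Hiroshima Math. J.*, **50**.

[7] Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, **230**, 71–79.

[8] Khorunzhy, A. M., Khoruzhenko, B. A. and Pastur, L. A. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.*, **37**, 5033–5060.

[9] Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

[10] Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborová, L. (2021). Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. *Adv. Neural Inf. Process. Syst.*, **34**.

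[11] Mai, X., Liao, Z. and Couillet, R. (2019). A large scale analysis of logistic regression: Asymptotic performance and new insights. *Proc. IEEE ICASSP 2019*.

[12] Matsumoto, C. (2004). An optimal discriminant rule in the class of linear and quadratic discriminant functions for large dimension and samples. *Hiroshima Math. J.*, **34**, 231–250.

[13] Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, **262**, 2272–2288.

[14] Panahi, A. (2026). A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310.

[15] Parraud, F. (2023). Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices. *Comm. Math. Phys.*, **399**, 249–294.

[16] Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA*, **116**, 14516–14525.

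[17] Wang, T., Zhong, X. and Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, **34**, 3943–3994.
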